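\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\setlist{nosep}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Rr}{\mathbb R}
\newcommand{\Tt}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Beta}{Beta}

\title{The Price of Symmetry for Projective Boundaries:\\
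A Sharp Risk-Complexity Inequality and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper projective boundary schemes explain the exact beta laws of scenario optimization and conformal prediction. On the circle, rejecting the largest gap between observations is not such a scheme, while order-statistic rules require an arbitrary origin. This paper asks how small a boundary can be when no origin may be chosen. We prove that a scheme which commutes with an ergodic group of symmetries, and does not accept almost everything, satisfies \(K_NV_N\ge1/2\) almost surely, where \(K_N\) is the boundary size and \(V_N\) the violation risk. The constant is optimal for every value of \(K_N\). It follows that no complexity profile is stable and that \(K_N\ge(1-o(1))\sqrt{N/2}\) with high probability. For a general symmetry group, a boundary of fixed positive size exists if and only if some invariant scalar score has a continuous distribution. We then construct a deterministic rotation-equivariant scheme on the circle with \(K_N=O(\sqrt{N\log N})\). The same scheme works for all sample sizes and all densities bounded above and below. The optimal growth exponent of the boundary is therefore exactly \(1/2\), and rotation symmetry raises the sample size needed for risk \(\eps\) from order \(\eps^{-1}\) to \(\eps^{-2}\), up to a logarithmic factor.
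\end{abstract}

\noindent\textbf{Keywords:} scenario optimization; conformal prediction; projective boundary; equivariance; stopping set; finite-sample risk.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary 90C15, 62G15; Secondary 60D05, 62H11, 68Q32.

\section{Introduction}\label{sec:introduction}

This paper asks what it costs to make a distribution-free certification rule respect a symmetry of the observation space. Directions, phases, and orientations have no preferred origin, and it is natural to require that rotating the data should rotate the acceptance set. The aim is to decide whether this requirement is compatible with an exact beta law for the risk and, when it is not, how many observations the decision must depend on.

For a fully supported convex scenario program with \(s\) variables, and for split conformal prediction at the \(s\)-th largest score, the risk \(V_N\) of the decision computed from \(N\) observations is \(\Beta(s,N-s+1)\); see \cite{CampiGaratti2008,VovkGammermanShafer2005}. Calafiore \cite{Calafiore2026} derived both facts from two deterministic axioms, boundary equivalence and projectivity, which define a \emph{proper projective boundary scheme}. If \(K_N\) is the size of the boundary, the profile \(p_n(k)=\Pp\{K_n=k\}\) determines the law of \(V_N\) given \(K_N=k\), and a profile that is constant in \(n\) gives a beta law.

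One counterexample in that paper takes place on the circle. The rule that rejects the largest gap between observations appears to depend on two points, yet it violates the beta bound with \(s=2\); see \cite[Proposition~10.1]{Calafiore2026}. A proper scheme is easily obtained by cutting the circle at a fixed point and using order statistics, but this sacrifices rotation symmetry. Is there a proper scheme that keeps the symmetry and has a small boundary?

We first show that symmetry reverses the usual relation between risk and complexity. For uniform observations on the circle, and more generally under any ergodic group of symmetries, an equivariant scheme either accepts almost everything or satisfies
\begin{equation}\label{eq:intro-product}
  K_NV_N\ge\tfrac12\qquad\text{almost surely}.
\end{equation}
A small observed boundary thus certifies a large risk. The constant in \eqref{eq:intro-product} cannot be improved at any value of \(K_N\).

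It is not obvious that an equivariant scheme can do much better than keeping the whole sample. Indeed, if acceptance sets only grow as data are added, as they do for envelopes and Pareto frontiers, then a scheme satisfying \eqref{eq:intro-product} by equivariance must have \(K_N=N\) (Proposition~\ref{prop:nested}). Our second main result is a rule of a different kind. From a gap of length \(\ell\), it jumps forward by roughly \(\sqrt\ell\) and lands in another gap. A distinguished cycle of this map serves as a data-dependent origin, and the cycle can be identified by inspecting few gaps. If \(k_N^\star\) is the infimum of \(\Ee K_N\), for uniform observations, over rotation-equivariant schemes that do not accept almost everything, the two results give
\begin{equation}\label{eq:intro-law}
  (1-o(1))\sqrt{N/2}\ \le\ k_N^\star\ \le\ C\sqrt{N\log N}.
\end{equation}
This determines the exponent. We do not close the remaining factor \(\sqrt{\log N}\).

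There are three consequences for certification. First, under an ergodic symmetry the conditional risk law is never a beta law. Second, for an arbitrary group, a fixed-size boundary is available exactly when an invariant scalar score with a continuous distribution is available. Third, on the circle, mean risk \(\eps\) requires about \(\eps^{-2}\) observations with symmetry and about \(\eps^{-1}\) without it.

The risk-complexity theory of \cite{GarattiCampi2022,CampiGaratti2023} shows that \(V_N\) is close to \(K_N/N\), and \cite{Calafiore2026b} gives the optimal upper bound on the risk at an observed complexity for rules of LP type. These results take the complexity as given and do not say how small it can be. The schemes built below are stopping sets in the sense of stochastic geometry; see \cite{Zuyev1999,LastPeccatiYogeshwaran2023,LastMolchanov2026}.

The closest earlier work is that of Benjamini, Schramm, and Wilson \cite{BSW2005} on Boolean functions. They showed that a randomized algorithm evaluating a balanced function of \(n\) bits reads some bit with probability at least of order \(n^{-1/2}\), and they constructed an error-free example with probability \(O(\sqrt{\log n/n})\). We borrow two ideas from them: comparing two independent runs, and locating the cycles of a random map by following all paths that leave a cross-section. A related averaging argument is standard for symmetric intersecting families \cite{EllisKalaiNarayanan2020}, and coalescing forward jumps go back to Pollard's kangaroo method \cite{Pollard1978}. The lower bound in \cite{BSW2005} concerns averages, whereas \eqref{eq:intro-product} holds sample by sample with the optimal constant. Their construction uses a fixed grid, a known \(n\), and a random starting section. A deterministic equivariant scheme has no grid and no random start, and projectivity prevents it from counting the sample. The jump rule dispenses with all three.

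Sections~\ref{sec:setup} and~\ref{sec:equivariant} give the definitions and two deterministic lemmas. Section~\ref{sec:inequality} proves \eqref{eq:intro-product}, Section~\ref{sec:circle} presents the construction, and Section~\ref{sec:no-go} treats nested rules and scenario programs. The probabilistic analysis of the jump rule is in Appendices~\ref{app:line} and~\ref{app:circle}.

\section{Setup}\label{sec:setup}

Let \(S_n=(Z_1,\ldots,Z_n)\) consist of i.i.d.\ observations with law \(P\) on a measurable space \(\cZ\). For a data set \(T=(z_1,\ldots,z_n)\) and \(I\subseteq[n]\), let \(T_I\) be the subcollection indexed by \(I\); its elements keep their original indices. A decision rule assigns to each \(T\) an acceptance set \(\Gamma(T)\subseteq\cZ\), and a boundary map assigns a set \(B(T)\subseteq[n]\). Both are measurable, jointly in \((T,z)\) in the case of \(\one\{z\in\Gamma(T)\}\), and neither depends on the order of the data.

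\begin{definition}[Proper projective boundary scheme \cite{Calafiore2026}]
The pair \((\Gamma,B)\) is a proper projective boundary scheme, or simply a \emph{scheme}, if for all \(n\ge0\), all \(T\) of size \(n\), and all \(I\subseteq[n]\),
\begin{align}
  z_j\in\Gamma(T_I)\text{ for all }j\notin I
  &\quad\Longleftrightarrow\quad B(T)\subseteq I,\label{eq:equivalence}\\
  B(T)\subseteq I&\quad\Longrightarrow\quad B(T_I)=B(T).\label{eq:projectivity}
\end{align}
\end{definition}

Our lower bounds need these conditions only almost surely, on all subcollections of an i.i.d.\ sample. Our constructions on the circle satisfy them on every data set, including those with repeated points.

Write \(K_N=|B(S_N)|\), \(V_N=P(\cZ\setminus\Gamma(S_N))\), and \(p_N(k)=\Pp\{K_N=k\}\). Omitting a single index in \eqref{eq:equivalence} gives
\begin{equation}\label{eq:loo}
  B(T)=\{i:z_i\notin\Gamma(T_{[n]\setminus\{i\}})\},
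  \qquad\text{and hence}\qquad
  \Ee K_N=N\,\Ee V_{N-1}.
\end{equation}
We use the profile law \cite[Theorem~4.1]{Calafiore2026}: for every scheme, \(N\ge1\), \(M\ge0\), and \(0\le k\le N\),
\begin{equation}\label{eq:profile-law}
  \Ee\bigl[(1-V_N)^M\one_{\{K_N=k\}}\bigr]
  =\frac{\binom Nk}{\binom{N+M}{k}}\,p_{N+M}(k).
\end{equation}

\section{Equivariant Boundary Schemes}\label{sec:equivariant}

\begin{definition}[Symmetry and equivariance]
A \emph{symmetry group} is a group \(G\) of measurable bijections of \(\cZ\) that preserve \(P\). It is \emph{ergodic} if every measurable set \(A\) with \(gA=A\) for all \(g\in G\) has probability zero or one. A scheme is \emph{equivariant} if \(\Gamma(gT)=g\Gamma(T)\) for all \(g\) and \(T\), where \(gT=(gz_1,\ldots,gz_n)\).
\end{definition}

Every transitive symmetry group is ergodic. Examples are the rotations of the circle \(\Tt=\Rr/\mathbb Z\), the rotations of a sphere, and the translations of a torus, each with the uniform law. Under ergodicity, an invariant measurable function is almost everywhere constant.

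For an equivariant scheme, \(\Gamma(\emptyset)\) is invariant, so ergodicity leaves two cases. If \(P(\Gamma(\emptyset))=1\), then \(K_N=0\) and \(V_N=0\) almost surely for all \(N\), by \eqref{eq:equivalence} and \eqref{eq:loo}. We call such a scheme \emph{vacuous}. Otherwise \(P(\Gamma(\emptyset))=0\), and \(K_N\ge1\) almost surely for all \(N\ge1\).

The next lemma is the source of the lower bounds. It does not involve symmetry.

\begin{lemma}[Two boundaries conflict]\label{lem:conflict}
Let \(T\) and \(T'\) be data sets whose boundaries are not both empty. Then \(\Gamma(T)\) rejects a boundary point of \(T'\), or \(\Gamma(T')\) rejects a boundary point of \(T\).
\end{lemma}

\begin{proof}
Let \(U\) be the concatenation, with \(T=U_I\) and \(T'=U_{I'}\) for disjoint \(I,I'\). Put \(A=B(U_I)\) and \(A'=B(U_{I'})\). Suppose that \(\Gamma(T)\) accepts all points indexed by \(A'\). Then \eqref{eq:equivalence} gives \(B(U_{I\cup A'})\subseteq I\), and \eqref{eq:projectivity} gives \(B(U_{I\cup A'})=A\). A second use of \eqref{eq:projectivity} gives \(B(U_{A\cup A'})=A\). If \(\Gamma(T')\) also accepts all points indexed by \(A\), then likewise \(B(U_{A\cup A'})=A'\). The disjoint sets \(A\) and \(A'\) would then be equal, hence empty.
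\end{proof}

To construct schemes we specify the rejected region. A measurable map \(R\) from finite subsets of \(\cZ\) to subsets of \(\cZ\) is a \emph{stopping set} if
\begin{equation}\label{eq:stopping}
  X'\cap R(X)=X\cap R(X)\quad\Longrightarrow\quad R(X')=R(X).
\end{equation}

\begin{lemma}[Stopping sets are schemes]\label{lem:stopping}
Let \(R\) be a stopping set, and let \(X\) denote the set of values in \(T\). Then \(\Gamma(T)=\cZ\setminus R(X)\) and \(B(T)=\{i:z_i\in R(X)\}\) define a scheme.
\end{lemma}

\begin{proof}
Let \(X_I\) be the set of values in \(T_I\). If \(B(T)\subseteq I\), then \(X_I\) and \(X\) agree on \(R(X)\), so \(R(X_I)=R(X)\). Hence the omitted points are accepted and \(B(T_I)=B(T)\). If the omitted points are accepted, then \(X\) and \(X_I\) agree on \(R(X_I)\), so \(R(X)=R(X_I)\) and \(B(T)\subseteq I\).
\end{proof}

\section{The Sharp Risk-Complexity Inequality}\label{sec:inequality}

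\begin{theorem}[Risk-complexity inequality]\label{thm:product}
Let \(G\) be ergodic, and let the scheme be equivariant and nonvacuous. Then, for every \(N\ge1\),
\[
  K_NV_N\ge\tfrac12\qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
Otherwise there are \(k\ge1\) and \(v<1/(2k)\) such that the event \(\mathcal D=\{K_N=k,\ V_N\le v\}\) has positive probability. Let \(S\) and \(S'\) be independent, each with law \(P^N(\,\cdot\mid\mathcal D)\). Their joint law is absolutely continuous with respect to \(P^{2N}\), so Lemma~\ref{lem:conflict} applies to them almost surely.

By equivariance and \eqref{eq:loo}, applying \(g\in G\) to the sample changes neither its risk nor its boundary size. Thus \(gS\) has the same law as \(S\), and the function \(q(z)=\Pp\{z\notin\Gamma(S)\}\) is invariant. By ergodicity, for \(P\)-almost every \(z\),
\[
  q(z)=\int q\,dP=\Ee[V_N\mid\mathcal D]\le v .
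\]
Condition on \(S'\). Each of its \(k\) boundary points is rejected by \(\Gamma(S)\) with probability at most \(v\). The same holds with \(S\) and \(S'\) interchanged. The conflict guaranteed by Lemma~\ref{lem:conflict} therefore has probability at most \(2kv<1\), a contradiction.
\end{proof}

\begin{remark}[Other sampling laws]\label{rem:density}
If the same scheme is applied to observations with a density at least \(1/\kappa\) with respect to \(P\), then \(K_NV_N\ge1/(2\kappa)\) almost surely. Indeed, null sets remain null, and the probability of the rejected region falls by at most a factor \(\kappa\).
\end{remark}

\begin{proposition}[The constant is optimal]\label{prop:sharp}
Let \(P\) be uniform on \(\Tt\), let \(k\ge1\), and let \(0<\eta<1/(2k)\). There is a nonvacuous rotation-equivariant scheme such that
\[
  \Pp\Bigl\{K_N=k,\ V_N=\frac1{2k}+k\eta\Bigr\}>0
  \qquad\text{for every }N\ge k .
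\]
\end{proposition}

\begin{proof}
For \(a\in\Tt\), consider the disjoint arcs
\[
  A_0(a)=\Bigl[a,\,a+\frac1{2k}+\eta\Bigr],\qquad
  A_j(a)=\Bigl(a+\frac jk,\,a+\frac jk+\eta\Bigr),\quad 1\le j<k .
\]
Call \(a\) a \emph{pivot} of \(X\) if \(X\cap A_0(a)=\{a\}\) and \(X\) meets every \(A_j(a)\). Suppose that \(a\ne a'\) are both pivots. After interchanging them if necessary, \(a'+j/k=a+u\) for some \(0\le j<k\) and \(0\le u\le1/(2k)\). If \(j=0\), then \(a'\in A_0(a)\setminus\{a\}\). If \(j\ge1\), then \(A_j(a')\subseteq A_0(a)\setminus\{a\}\). Both cases contradict \(X\cap A_0(a)=\{a\}\), so there is at most one pivot.

Set \(R(X)=\bigcup_jA_j(a)\) if \(X\) has a pivot \(a\), and \(R(X)=\Tt\) otherwise. Whether \(a\) is a pivot depends only on the points in \(\bigcup_jA_j(a)\), so uniqueness gives \eqref{eq:stopping}. With positive probability, \(Z_{j+1}\in A_j(Z_1)\) for \(1\le j<k\), and the last \(N-k\) observations avoid all \(k\) arcs. On this event \(K_N=k\) and \(V_N=1/(2k)+k\eta\).
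\end{proof}

\subsection{Consequences for the Complexity Profile}

The following tail bound is an exponential form of the polynomial bounds in \cite{GarattiCampi2022,CampiGaratti2023}. We derive it from \eqref{eq:profile-law} for completeness. Put \(\varphi(x)=x-1-\log x\).

\begin{lemma}\label{lem:tail}
For every scheme, if \(1\le k<N\), \(0<v<1\), and \(x=v(N-k)/k\ge1\), then
\[
  \Pp\{1\le K_N\le k,\ V_N\ge v\}\le e^{-k\varphi(x)} .
\]
\end{lemma}

\begin{proof}
For \(1\le j\le m\le N\), the two measures
\[
  \binom Nj^{-1}\Pp\{V_N\in du,\,K_N=j\}
  \quad\text{and}\quad
  \binom mj^{-1}(1-u)^{N-m}\,\Pp\{V_m\in du,\,K_m=j\}
\]
on \([0,1]\) have the same moments by \eqref{eq:profile-law}, and so they coincide. With \(\pi_j=\Pp\{K_N=j,\,V_N\ge v\}\), this gives
\[
  p_m(j)\ge\pi_j\binom mj\binom Nj^{-1}(1-v)^{m-N}.
\]
Sum over \(1\le j\le\min\{k,m\}\), and average over \(m\) with the binomial weights \(\binom Nm\rho^m(1-\rho)^{N-m}\), where \(\rho=1/x\). The result is
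\[
  1\ge\sum_{j=1}^k\pi_j\,\rho^j\Bigl(\rho+\frac{1-\rho}{1-v}\Bigr)^{N-j}
  \ge\rho^ke^{(1-\rho)v(N-k)}\sum_{j=1}^k\pi_j
  =e^{k\varphi(x)}\sum_{j=1}^k\pi_j .
\]
The middle step uses \(1/(1-v)\ge e^v\) and the convexity of the exponential.
\end{proof}

\begin{corollary}[Square-root lower bound]\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:product}, for \(1\le k\le N\),
\begin{equation}\label{eq:decay}
  p_N(k)\le\binom Nk\Bigl(1-\frac1{2k}\Bigr)^{N-k}.
\end{equation}
If \(2k^2+k\le N\), then
\begin{equation}\label{eq:lower-tail}
  \Pp\{K_N\le k\}\le\exp\Bigl\{-k\,\varphi\Bigl(\frac{N-k}{2k^2}\Bigr)\Bigr\}.
\end{equation}
Consequently \(\Ee K_N\ge(1-o(1))\sqrt{N/2}\) and \(\Ee V_N\ge(1-o(1))/\sqrt{2N}\), uniformly over schemes and groups.
\end{corollary}

\begin{proof}
By \eqref{eq:profile-law}, \(p_N(k)=\binom Nk\Ee[(1-V_k)^{N-k}\one_{\{K_k=k\}}]\), and Theorem~\ref{thm:product} gives \eqref{eq:decay}. On \(\{K_N\le k\}\) we have \(K_N\ge1\) and \(V_N\ge1/(2k)\) almost surely, so Lemma~\ref{lem:tail} gives \eqref{eq:lower-tail}. For fixed \(\eta\in(0,1)\) and \(k=\lfloor(1-\eta)\sqrt{N/2}\rfloor\), the right side of \eqref{eq:lower-tail} tends to zero. This bounds \(\Ee K_N\), and \eqref{eq:loo} then bounds \(\Ee V_N\).
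\end{proof}

By \eqref{eq:decay}, no profile is stable at a positive value. The law of \(V_N\) given \(K_N=k\) is supported in \([1/(2k),1]\), so it is not a beta law. The bounds are already strong at moderate sample sizes: for \(N=10^4\), inequality \eqref{eq:lower-tail} gives \(\Pp\{K_N\le50\}<3\cdot10^{-7}\).

\subsection{When a Fixed Boundary Is Compatible with a Symmetry}

\begin{theorem}[Symmetric fixed-size boundaries]\label{thm:fixed}
Let \(G\) be any symmetry group and let \(s\ge1\). The following are equivalent.
\begin{enumerate}
\item Some equivariant scheme has \(K_n=s\) almost surely for every \(n\ge s\).
\item Some invariant measurable score \(\phi:\cZ\to\Rr\) has a continuous distribution under \(P\).
\end{enumerate}
Here the scheme axioms are understood almost surely.
\end{theorem}

\begin{proof}
Given \(\phi\), accept the observations whose score is at most the \(s\)-th largest sample score, and take the top \(s\) scores as boundary. For \(n<s\), accept nothing and set \(B(T)=[n]\). This is the order-statistic scheme of \cite[Proposition~5.1]{Calafiore2026}, and it is equivariant.

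Conversely, assume the first statement, and let \(\mathcal I\) be the \(\sigma\)-field of invariant measurable sets. If \(A\) were an atom of \(P\) restricted to \(\mathcal I\), then \(G\) would be an ergodic symmetry group of \(P(\,\cdot\mid A)\). By absolute continuity, the scheme would have \(p_n(s)=1\) under this law for all \(n\ge s\), contradicting \eqref{eq:decay}. Thus \((\cZ,\mathcal I,P)\) is non-atomic and carries a uniformly distributed random variable \(\phi\). Being \(\mathcal I\)-measurable, \(\phi\) is invariant.
\end{proof}

For example, rotation symmetry costs nothing for an isotropic Gaussian vector, because its norm is an invariant score. It excludes a fixed boundary if only the direction of the vector is observed.

\section{A Rotation-Equivariant Scheme on the Circle}\label{sec:circle}

\subsection{The Jump Rule}

For \(0<\ell\le1\), let
\[
  \psi(\ell)=\sqrt{\frac{\ell}{\log(e/\ell)}} .
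\]
This function is increasing and satisfies \(\ell\le\psi(\ell)\le1\). A nonempty finite set \(X\subset\Tt\) divides the circle into \emph{gaps}, the half-open arcs \([a,a+\ell)\) between consecutive points. The \emph{target} of such a gap is the point \(a+\psi(\ell)\). Let \(F_X\) send each gap to the gap containing its target. Being a self-map of a finite set, \(F_X\) has a cycle. The \emph{width} of a cycle is the length of its longest gap.

\begin{definition}[Jump rule]\label{def:jump}
Set \(R(\emptyset)=\Tt\). For nonempty \(X\), proceed as follows.
\begin{enumerate}
\item Let \(\theta\) be the least width of a cycle of \(F_X\). An \emph{anchor} is a gap of length \(\theta\) on a cycle of width \(\theta\).
\item The \emph{window} of an anchor \([a,a+\theta)\) is the closed arc \([a,a+\psi(\theta)]\).
\item Let \(\cE(X)\) consist of the gaps that meet a window, together with all their iterates under \(F_X\).
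\item Let \(R(X)\) be the union of the closures of the gaps in \(\cE(X)\).
\end{enumerate}
\end{definition}

The rule rejects \(R(X)\), and its boundary consists of the endpoints of the rejected gaps. It commutes with rotations and has no parameters. In case of ties, all anchors are used.

\subsection{Verifying the Boundary Assumptions}

The number \(\theta\) is defined by a minimum over the whole data set. The next lemma shows that one window suffices to confirm this minimum.

\begin{lemma}\label{lem:cycle}
A cycle of width at most \(\theta\) contains a gap that meets any given closed arc of length \(\psi(\theta)\).
\end{lemma}

\begin{proof}
Lift the data periodically to \(\Rr\) and follow the cycle through the lifted gaps \([a_t,a_t+\ell_t)\). Since \(\psi(\ell_t)\ge\ell_t\) and \(a_t+\ell_t\) is a data point,
\[
  a_t+\ell_t\le a_{t+1}\le a_t+\psi(\ell_t)\le a_t+\psi(\theta).
\]
Thus \(a_t\) increases to infinity in steps of at most \(\psi(\theta)\), and it enters every lift of the arc that lies to the right of \(a_0\).
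\end{proof}

\begin{proposition}[Jump-rule boundary]\label{prop:jump}
The jump rule is a stopping set. It therefore defines a nonvacuous rotation-equivariant scheme.
\end{proposition}

\begin{proof}
The case \(X=\emptyset\) is imm. Let \(X\ne\emptyset\), let \(\theta\) be its least width, and suppose that \(X'\) agrees with \(X\) on \(R(X)\). The closure of each gap in \(\cE(X)\) lies in \(R(X)\), so it is also a gap of \(X'\). Since \(\cE(X)\) is closed under \(F_X\), the maps \(F_X\) and \(F_{X'}\) agree on \(\cE(X)\). The gaps in \(\cE(X)\) cover every window of \(X\). Hence any gap of \(X'\) that meets such a window belongs to \(\cE(X)\).

By Lemma~\ref{lem:cycle}, every cycle of width at most \(\theta\), for either map, contains a gap meeting a window of \(X\). The whole cycle then lies in \(\cE(X)\). The two maps therefore have the same cycles of width at most \(\theta\). It follows that \(X'\) and \(X\) have the same least width, anchors, and windows, and that \(\cE(X')=\cE(X)\). This proves \eqref{eq:stopping}, and Lemma~\ref{lem:stopping} applies.
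\end{proof}

\subsection{Complexity and Risk}

\begin{theorem}[Square-root upper bound]\label{thm:upper}
For every \(\kappa\ge1\) there is a constant \(C_\kappa\) with the following property. If the observations have a density on \(\Tt\) with values in \([1/\kappa,\kappa]\), then for every \(N\ge2\) the jump rule satisfies
\[
  K_N\le C_\kappa\sqrt{N\log N},
  \qquad
  V_N\le C_\kappa\sqrt{\frac{\log N}{N}}
\]
with probability at least \(1-C_\kappa N^{-2}\). The same bounds hold for \(\Ee K_N\) and \(\Ee V_N\).
\end{theorem}

Appendices~\ref{app:line} and~\ref{app:circle} contain the proof. The following picture motivates it. A typical jump passes over about \(h=\sqrt{N/\log N}\) gaps, so a path circles \(\Tt\) in about \(N/h\) jumps. The window starts many paths, but they merge quickly. When \(m\) paths remain, a jump causes a merger with probability of order \(m/h\), so halving their number takes about \(h\) jumps. The total is of order \(N/h+h\log N\), and \(\psi\) is chosen to balance these terms.

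Together, Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper} prove \eqref{eq:intro-law}. They also show that, for uniform observations, the least sample size at which a nonvacuous rotation-equivariant scheme has mean risk at most \(\eps\) lies between
\[
  \frac{1-o(1)}{2\eps^2}
  \qquad\text{and}\qquad
  \frac{C\log(1/\eps)}{\eps^2}
\]
as \(\eps\to0\). With a fixed origin, the sample maximum has mean risk \(1/(N+1)\).

\begin{remark}[Reflections and tori]
The union of two stopping sets is a stopping set. Hence \(R(X)\cup(-R(-X))\) gives a scheme that also commutes with reflections and obeys bounds of the same order. Applying the jump rule to the first coordinate gives a translation-equivariant scheme on \(\Tt^d\). The two-sided bound \eqref{eq:intro-law} therefore holds in both settings.
\end{remark}

\section{No-Go Results}\label{sec:no-go}

Call a scheme \emph{nested} if \(\Gamma(T_I)\subseteq\Gamma(T)\) for all \(T\) and \(I\). Order-statistic rules, coordinatewise envelopes, and Pareto-frontier rules are nested. No rule of this type can replace the jump rule.

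\begin{proposition}[Nested schemes keep the whole sample]\label{prop:nested}
If \(G\) is ergodic, every nonvacuous equivariant nested scheme has \(K_N=N\) and \(V_N=1\) almost surely, for all \(N\).
\end{proposition}

\begin{proof}
For \(n\ge1\), the function \(z\mapsto\Pp\{z\notin\Gamma(S_n)\}\) is invariant and so equals \(\Ee V_n\) almost everywhere. Split \(S_{rn}\) into \(r\) independent samples of size \(n\). By nesting, a point rejected by the full sample is rejected by each part. With \eqref{eq:loo} and \(K_{rn+1}\ge1\), this gives
\[
  \frac1{rn+1}\le\Ee V_{rn}\le(\Ee V_n)^r .
\]
Letting \(r\to\infty\) forces \(\Ee V_n=1\). Also \(V_0=1\), so \eqref{eq:loo} gives \(\Ee K_N=N\).
\end{proof}

For optimization problems, the product inequality holds with constant one, and no nondegeneracy assumption is needed. Let a compact connected metrizable group \(G\) act continuously and transitively on a compact metric space \(\cZ\), with invariant law \(P\). Let \(G\) also act on a set of decisions. Consider the program
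\begin{equation}\label{eq:program}
  \min_x f(x)\quad\text{subject to}\quad c(x,z_i)\le0,\qquad i=1,\ldots,s,
\end{equation}
where \(c(x,\cdot)\) is Borel, \(f(gx)=f(x)\), and \(c(gx,gz)=c(x,z)\). Put \(V(x)=P\{z:c(x,z)>0\}\).

\begin{proposition}[Symmetric scenario programs]\label{prop:program}
If \(s\ge1\) and \(x\) is the unique optimizer of \eqref{eq:program}, then either \(x\) is feasible for every \(z\in\cZ\), or \(sV(x)\ge1\).
\end{proposition}

\begin{proof}
Every \(gx\) has the same cost as \(x\). By uniqueness, the stabilizer of \(x\) is the Borel set
\[
  H=\{g:c(x,g^{-1}z_i)\le0\text{ for all }i\}.
\]
If \(g\) is drawn from Haar measure, each \(g^{-1}z_i\) has law \(P\). Thus \(H\) has Haar measure at least \(1-sV(x)\). A subgroup of positive Haar measure is open, by the Steinhaus--Weil theorem, and an open subgroup of a connected group is the whole group. If \(sV(x)<1\), then \(H=G\), and transitivity makes \(x\) feasible for every \(z\).
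\end{proof}

The largest-gap rule is such a program: it maximizes the length of an open arc containing no observation. Any subcollection that determines this arc uniquely has at least \(1/V_N\) points. This is of order \(N/\log N\), although the arc has only two endpoints.

\begin{remark}[The assumptions are needed]
Projectivity alone does not imply \eqref{eq:intro-product}. Rejecting the \emph{smallest} gap, with its endpoints as boundary, is equivariant and almost surely projective, and it gives \(K_NV_N\le2/N\). Boundary equivalence fails because two accepted points can form a smaller gap. Determinism is also essential. Attaching independent uniform marks to the observations creates an invariant continuous score, and Theorem~\ref{thm:fixed} then supplies a fixed boundary.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The failure of the beta law for the largest-gap rule reflects an obstruction shared by all rotation-equivariant schemes. Under an ergodic symmetry, a nonvacuous scheme has risk times complexity at least \(1/2\), and this constant is exact. The boundary must then grow at least like \(\sqrt N\). On circles and tori, a single explicit rule attains this exponent for all sample sizes.

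Three questions remain open. The first is whether the factor \(\sqrt{\log N}\) in \eqref{eq:intro-law} is necessary; the same factor separates the two bounds of \cite{BSW2005} quoted in the introduction. The second is whether the exponent \(1/2\) is attained on spheres of dimension two or more, where the lower bound holds but there is no invariant direction in which to jump. The third is whether it is attained by the solution of a symmetric scenario program.

\appendix

\section{Coalescing Jumps on the Line}\label{app:line}

Fix \(\kappa\ge1\). In both appendices \(N\) is large in terms of \(\kappa\), and \(C\) denotes constants depending only on \(\kappa\). We multiply all lengths by \(N\) and set
\[
  L=\log N,\qquad h=\sqrt{N/L},\qquad D=6\sqrt{\kappa N},
  \qquad\text{so that}\qquad N/h=hL=\sqrt{N\log N}.
\]
The rescaled jump is
\[
  J(\ell)=N\psi(\ell/N)=\sqrt{\frac{N\ell}{1+L-\log\ell}},\qquad 0<\ell\le N,
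\]
and we put \(J(\ell)=\ell\) for \(\ell>N\). It satisfies
\begin{gather}
  J(\ell)\le h\sqrt{2\ell}\quad(\ell\le\sqrt N),
  \qquad \ell\le J(\ell)\le h(1+\ell)\quad(\ell>0),\label{eq:J-upper}\\
  J(1)\le h,\qquad J(25)\ge5h,\qquad 0<J'\le2h\ \text{ on }[1,25].\label{eq:J-local}
\end{gather}
For \eqref{eq:J-upper}, the denominator is at least \(L/2\) when \(\ell\le\sqrt N\), and \(J(\ell)\le h\sqrt{L\ell}\le h\ell\) when \(\sqrt N<\ell\le N\). For the derivative, use \(0<J'(\ell)\le J(\ell)/\ell\).

\subsection{The Exploration}

Let \(\Pi\) be a Poisson process on \(\Rr\) whose intensity function takes values in \([1/\kappa,\kappa]\). The target of a gap \([a,b)\) of \(\Pi\) is \(a+J(b-a)\), which is at least \(b\).

First reveal all gaps that meet \([0,D]\). Let \(n_0\) be their number, \(\Lambda_0\) their total length, and \(b_0\) the right endpoint of the last one. Their targets in \([b_0,\infty)\), counted with multiplicity, form the list of \emph{pending} targets. Their other targets lie in gaps already revealed.

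Step \(t\ge1\) is performed if the smallest pending target \(y_t\) is less than \(N\). It reveals the gap \([a_t,b_t)\) containing \(y_t\), of length \(\ell_t\). It then deletes all pending targets in this gap and adds the new target \(y_t'=a_t+J(\ell_t)\). After the step, every pending target is at least \(b_t\). Let \(\tau\) be the number of steps performed. It is finite, because the steps reveal distinct gaps meeting \([0,N)\).

\begin{proposition}\label{prop:line}
With probability at least \(1-5N^{-5}\), we have \(n_0+\tau\le ChL\).
\end{proposition}

\subsection{One-Step Estimates}

Call the intervals \([i,i+1)\), \(i\in\mathbb Z\), \emph{cells}, and the intervals \([jh,(j+1)h)\), \(j\in\mathbb Z\), \emph{blocks}. Step \(t\) belongs to the block containing \(y_t\). The \emph{zone} of block \(j\), and of each of its steps, is the collection of cells contained in \([(j+2)h,(j+4)h]\). A zone has at least \(3h/2\) cells.

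Each \(b_t\) is a stopping time when \(\Pi\) is read from left to right. Let \(\cF_t\) be the history up to \(b_t\). On the event that step \(t\) is performed, \(y_t\ge b_{t-1}\) is \(\cF_{t-1}\)-measurable, and \(\Pi\) is conditionally Poisson to the right of its point \(b_{t-1}\). Hence \(y_t-a_t\) and \(b_t-y_t\) are conditionally independent. Each is stochastically at most an exponential variable of mean \(\kappa\), and \(b_t-y_t\) has density at least \(\kappa^{-1}e^{-\kappa r}\) at \(r>0\). We obtain
\begin{equation}\label{eq:one-step}
  \Ee[e^{\ell_t/(2\kappa)}\mid\cF_{t-1}]\le4,
  \qquad
  \Pp\{b_t\ge y_t+1\mid\cF_{t-1}\}\ge e^{-\kappa}.
\end{equation}
Moreover, for each cell \(Q\) in the zone of step \(t\),
\begin{equation}\label{eq:landing}
  \Pp\{\ell_t\le25,\ y_t'\in Q\mid\cF_{t-1}\}\ge\frac{c_0}{h},
  \qquad
  c_0=\frac{(1-e^{-1/\kappa})e^{-25\kappa}}{2\kappa}.
\end{equation}
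To prove this, note that \(a_t\ge y_t-1\) with conditional probability at least \(1-e^{-1/\kappa}\). Given such an \(a_t\), we have \(Q-a_t\subseteq[h,5h]\). By \eqref{eq:J-local}, \(J^{-1}(Q-a_t)\) is then a subinterval of \([1,25]\) of length at least \(1/(2h)\). The conditional density of \(\ell_t\) on \((1,25)\) is at least \(\kappa^{-1}e^{-25\kappa}\), which gives \eqref{eq:landing}.

We also need a standard martingale estimate. If \(\xi_t\in[0,1]\) is \(\cF_t\)-measurable, then with probability at least \(1-N^{-5}\),
\begin{equation}\label{eq:martingale}
  \sum_{t\le\tau}\Ee[\xi_t\mid\cF_{t-1}]\le2\sum_{t\le\tau}\xi_t+10L .
\end{equation}
Indeed, \(e^{-\xi}\le1-\xi/2\) on \([0,1]\), so \(\exp\sum_{t\le n\wedge\tau}(\frac12\Ee[\xi_t\mid\cF_{t-1}]-\xi_t)\) is a nonnegative supermartingale starting at one. By the maximal inequality, it exceeds \(N^5\) with probability at most \(N^{-5}\). The same argument applied to \(\prod_{t\le n\wedge\tau}(e^{\ell_t/(2\kappa)}/4)\) shows that, with probability at least \(1-N^{-5}\),
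\begin{equation}\label{eq:lengths}
  \sum_{t\le\tau}(\ell_t+3)\le(2\kappa\log4+3)\tau+10\kappa L\le6\kappa\tau+10\kappa L .
\end{equation}

\subsection{Counting the Steps}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Poisson and exponential tail bounds give \(n_0\le2\kappa D+1\) and \(\Lambda_0\le3D\) with probability at least \(1-N^{-5}\). We work on the intersection of this event, \eqref{eq:lengths}, and the three instances of \eqref{eq:martingale} used below. All sums over \(t\) run from \(1\) to \(\tau\).

Let \(m_t\ge1\) be the number of pending targets before step \(t\), and let \(m_{\tau+1}\) be the final number. Set
\[
  d_t=m_t-m_{t+1}\ge0,\qquad \omega_t=\frac1{\min\{m_t,h\}} .
\]
The weights \(\omega_t\le1\) are \(\cF_{t-1}\)-measurable and nondecreasing. Since \(d_t/m_t\le\log(m_t/m_{t+1})\) and \(m_1\le n_0\le C\sqrt N\),
\begin{equation}\label{eq:budget}
  \sum_t\omega_td_t\le\log m_1+\frac{m_1}{h}\le CL .
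\end{equation}

\emph{Shared cells cause mergers.}
Let \(\alpha_t\) indicate that, before step \(t\), another pending target lies in the cell of \(y_t\). If \(\alpha_t=1\) and \(b_t\ge y_t+1\), then \(d_t\ge1\). Apply \eqref{eq:martingale} to \(\xi_t=\omega_t\one_{\{d_t\ge1\}}\). By \eqref{eq:one-step} and \eqref{eq:budget},
\begin{equation}\label{eq:alpha}
  \sum_t\omega_t\alpha_t\le CL .
\end{equation}

\emph{Few jumps land in occupied cells.}
Call a cell \emph{occupied} if it contains a pending target. Let \(x_t\in[0,m_t]\) be \(m_t\) minus the number of occupied cells before step \(t\). Let \(\chi_t\) indicate that \(y_t'\) lands in a cell that is still occupied after the deletions of step \(t\). Deleting \(y_t\) lowers \(x_t\) by \(\alpha_t\). Each of the other \(d_t\) deletions lowers it by at most one, and adding \(y_t'\) raises it by \(\chi_t\). Thus
\[
  \chi_t\le x_{t+1}-x_t+\alpha_t+d_t .
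\]
Multiply by \(\omega_t\), use \(\omega_tx_{t+1}\le\omega_{t+1}x_{t+1}\), and sum. Since \(\omega_{\tau+1}x_{\tau+1}\le1+m_1/h\), inequalities \eqref{eq:budget} and \eqref{eq:alpha} give \(\sum_t\omega_t\chi_t\le CL\).

Let \(u_t\) be the number of cells in the zone of step \(t\) that are occupied before the step. If \(\ell_t\le25\), the step deletes nothing from its zone, because \(h\ge25\). Therefore \eqref{eq:landing} gives \(\Ee[\chi_t\mid\cF_{t-1}]\ge c_0u_t/h\). Applying \eqref{eq:martingale} to \(\xi_t=\omega_t\chi_t\) yields
\begin{equation}\label{eq:occupied}
  \sum_t\omega_tu_t\le ChL .
\end{equation}

\emph{Dense and sparse steps.}
Put \(\gamma=c_0/(48\kappa)\). Call step \(t\) \emph{dense} if \(\omega_tu_t\ge\gamma\), and \emph{sparse} otherwise. By \eqref{eq:occupied}, there are at most \(ChL\) dense steps.

At a sparse step \(u_t<h\), so at least \(h/2\) cells of the zone are unoccupied before the step. Call the step \emph{successful} if \(y_t'\) lands in one of these cells. By \eqref{eq:landing}, this has conditional probability at least \(c_0/2\). Let \(\sigma\) be the number of successful sparse steps. The third application of \eqref{eq:martingale} gives
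\begin{equation}\label{eq:sparse}
  \#\{\text{sparse steps}\}\le\frac4{c_0}(\sigma+5L).
\end{equation}

\emph{Bounding the successful steps.}
At most \(N/h+1=hL+1\) blocks contain a step. For such a block \(j\), let \(M_j\) be the value of \(m_t\) at its first step. A target in the zone of block \(j\) is still pending at every later step \(t\) of that block, since every target deleted before step \(t\) is smaller than \(y_t\). At the \(r\)-th successful sparse step of the block we therefore have \(r-1\le u_t<\gamma M_j\). Hence
\begin{equation}\label{eq:success}
  \sigma\le\gamma\sum_jM_j+hL+1 .
\end{equation}

The target of a revealed gap \([a,a+\ell)\) can be pending before step \(t\) only if \(y_t\in[a,a+J(\ell)]\). By \eqref{eq:J-upper}, this interval meets at most \(\ell+3\) blocks. Summing over all revealed gaps and using \eqref{eq:lengths},
\[
  \sum_jM_j\le\Lambda_0+3n_0+\sum_t(\ell_t+3)\le6\kappa\tau+C\sqrt N .
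\]
Insert this into \eqref{eq:success} and \eqref{eq:sparse}, and add the dense steps:
\[
  \tau\le\frac{24\kappa\gamma}{c_0}\,\tau+ChL=\frac\tau2+ChL .
\]
Since \(\tau\) is finite and \(n_0\le C\sqrt N\), the proposition follows.
\end{proof}

\section{Proof of the Square-Root Upper Bound}\label{app:circle}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Bounded values of \(N\) are covered by enlarging \(C_\kappa\). We keep the notation of Appendix~\ref{app:line}, so that the circle has length \(N\).

Let \(\mathcal G\) be the event that the sample is nonempty and every gap has length at most \(4\kappa L\). A union bound over the gaps to the right of the \(N\) observations gives
\[
  \Pp(\mathcal G^c)\le N(1-4L/N)^{N-1}\le N^{-2}.
\]
On \(\mathcal G\), every jump and every window has length at most \(\sqrt{8\kappa N}\le D/2\), by \eqref{eq:J-upper}.

For a fixed point \(o\) of the circle, let \(\cE_o\) consist of the gaps meeting \([o,o+D]\) and all their iterates. We claim that
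\begin{equation}\label{eq:fixed-origin}
  \Pp\bigl(\mathcal G\cap\{|\cE_o|>ChL\}\bigr)\le5eN^{-9/2}.
\end{equation}
First replace the sample size by an independent Poisson variable of mean \(N\). Cut the circle at \(o\) and identify it with \([0,N)\). Add an independent Poisson process of unit intensity outside \([0,N)\). The result is a process \(\Pi\) as in Appendix~\ref{app:line}. The gaps of the circle are the gap \(\Delta_o\) containing \(o\) and the gaps of \(\Pi\) with both endpoints in \((0,N)\).

Let \(\mathcal H\) consist of \(\Delta_o\) and those gaps of the latter kind that the exploration reveals. It contains every gap of the circle that meets \([0,D]\). On \(\mathcal G\) it is also closed under the jump map, as three cases show.
\begin{enumerate}
\item The target of \(\Delta_o\) lies in \([0,D]\).
\item If another gap of \(\mathcal H\) has target at least \(N\), that target lies in \([0,D]\) modulo \(N\).
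\item If the target is less than \(N\), it is not pending when the exploration ends, so it lies in a revealed gap of \(\Pi\). On the circle it lies in that same gap or in \(\Delta_o\).
\end{enumerate}
Thus \(|\cE_o|\le|\mathcal H|\le1+n_0+\tau\) on \(\mathcal G\). By Proposition~\ref{prop:line}, the event in \eqref{eq:fixed-origin} has probability at most \(5N^{-5}\) for the Poisson sample. That sample has exactly \(N\) points with probability at least \(1/(e\sqrt N)\), and conditioning on this event proves \eqref{eq:fixed-origin}.

Choose at most \(\sqrt N\) deterministic points \(o\), spaced at most \(D/2\) apart. On \(\mathcal G\), each window lies in one of the arcs \([o,o+D]\). The gap lengths are almost surely distinct, so there is a single anchor, and the set \(\cE(X)\) of Definition~\ref{def:jump} is contained in one of the sets \(\cE_o\). Each gap contributes at most two boundary points. A union bound therefore gives
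\[
  \Pp\{K_N>k\}\le2N^{-2},\qquad k=\lceil C\sqrt{N\log N}\rceil .
\]

For the risk, apply Lemma~\ref{lem:tail} with \(v=4k/N\). For large \(N\) we have \(v<1\) and \(v(N-k)/k\ge2\). Since \(K_N\ge1\),
\[
  \Pp\{V_N\ge4k/N\}\le2N^{-2}+e^{-k\varphi(2)}\le3N^{-2}.
\]
The bounds on the expectations follow from \(K_N\le N\) and \(V_N\le1\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSW2005}
I.~Benjamini, O.~Schramm, and D.~B. Wilson.
Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read.
In \emph{Proceedings of the 37th ACM Symposium on Theory of Computing}, pages 244--250, 2005.

\bibitem{Calafiore2026}
G.~C. Calafiore.
Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification.
arXiv:2609.01355, 2026.

\bibitem{Calafiore2026b}
G.~C. Calafiore.
Foundations and limits of risk guarantees for scenario decisions.
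arXiv:2612.34351, 2026.

\bibitem{CampiGaratti2008}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM Journal on Optimization}, 19:1211--1230, 2008.

\bibitem{CampiGaratti2023}
M.~C. Campi and S.~Garatti.
Compression, generalization and learning.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{EllisKalaiNarayanan2020}
D.~Ellis, G.~Kalai, and B.~Narayanan.
On symmetric intersecting families.
\emph{European Journal of Combinatorics}, 86:103094, 2020.

\bibitem{GarattiCampi2022}
S.~Garatti and M.~C. Campi.
Risk and complexity in scenario optimization.
\emph{Mathematical Programming}, 191:243--279, 2022.

\bibitem{LastMolchanov2026}
G.~Last and I.~Molchanov.
Efron type identities for stopping sets and Poisson hulls.
arXiv:2608.06038, 2026.

\bibitem{LastPeccatiYogeshwaran2023}
G.~Last, G.~Peccati, and D.~Yogeshwaran.
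Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees.
\emph{Random Structures \& Algorithms}, 63:457--511, 2023.

\bibitem{Pollard1978}
J.~M. Pollard.
Monte Carlo methods for index computation (mod \(p\)).
\emph{Mathematics of Computation}, 32:918--924, 1978.

\bibitem{VovkGammermanShafer2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem{Zuyev1999}
S.~Zuyev.
Stopping sets: Gamma-type results and hitting properties.
\emph{Advances in Applied Probability}, 31:355--366, 1999.

\end{thebibliography}

\end{document}
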